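\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{bm,amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\id}{\openone}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\x}{{\bf x}}
\newcommand{\ba}{{\bm\alpha}}
\newcommand{\dom}{\trianglelefteq}
\newcommand{\Ps}{P_{\rm s}}

\begin{document}

\title{Unsupervised classification of quantum data with many classes and mixed states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the optimal way to cluster $N$ quantum systems of dimension $d$ that have been prepared in $k$ unknown states, pure or mixed. Sent\'is \emph{et al.} solved this problem for two pure states. We give an exact formula for the success probability for all $N$, $k$ and $d$ and every unitarily invariant prior. The optimal measurement is built from one Schur transform and one inverse Schur transform, and for pure states it runs in polynomial time. For pure states we also obtain the asymptotic success probability uniformly in $d\ge k$, with $k$ allowed to grow as $o(N^{1/6})$. For mixed states drawn from an induced measure we obtain the decay rate and the leading constant for all fixed parameters. It follows that collective measurements beat a fixed-basis measurement by a power of $N$ whenever $d>k$, and that for mixed states with $d\ge 2k-1$ ignorance of the states costs only a constant factor.
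\end{abstract}

\maketitle

\section{Introduction}

A quantum processor that collects systems from several uncharacterized sources may need to sort them before it can use them. If the systems carry no labels, the only guide is which of them are in the same state. This is a quantum form of clustering. It belongs to a family of learning tasks, reviewed in Ref.~\cite{Fanizza}, in which one measurement has to serve for all possible input states.

The task was formulated by Sent\'is, Monr\`as, Mu\~noz-Tapia, Calsamiglia and Bagan~\cite{Sentis}. They considered $N$ systems of dimension $d$, each prepared at random in one of two Haar-distributed pure states. They found the measurement most likely to return the correct clustering, and showed that its success probability is
\begin{equation}\label{old}
\Ps\sim\frac{8(d-1)}{(2d+N)N}.
\end{equation}
At fixed $d$, they also showed that knowing the states improves $\Ps$ by a factor of order $N$, and that measuring each system in a fixed basis reduces it to order $N^{-d}$. They left open both the extension to more than two classes and the computational complexity of their measurement.

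To our knowledge, later work on this task has remained with two pure states. Spencer-Wood, Jeffers and Croke studied how one classification disturbs a subsequent one~\cite{SpencerWood}. Llorens, Sent\'is and Mu\~noz-Tapia found the optimal universal protocol for locating a known number of anomalous systems~\cite{Llorens}. Many different pure states are allowed in state comparison and identity testing~\cite{Jex,Buhrman,Hung}, which use related representation theory but do not seek the most probable partition.

Here we remove both restrictions, on the number of classes and on purity. The solution of Ref.~\cite{Sentis} uses the fact that each hypothesis reduces to a rank-one operator in each irreducible representation (irrep) of the permutation group. This fails for three classes, and it fails for two mixed states. We show that the general problem is nevertheless governed by the dominance order on Young diagrams. This gives the exact optimum and a short circuit that attains it. We then derive sharp asymptotic formulas, which contain Eq.~\eqref{old} and supply it with an error bound. They show that the polynomial cost of not knowing the states disappears for mixed states in sufficiently high dimension.

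Section~\ref{sec:task} states the results and describes the protocol. Section~\ref{sec:compare} compares it with the clustering of known states and of classical samples. Section~\ref{sec:methods} proves optimality, efficiency and the comparisons, and Section~\ref{sec:discussion} discusses their scope. The appendices list the published facts that we use and prove the asymptotic formulas.

\section{Clustering quantum states into $k$ classes}\label{sec:task}

Let $k,d\ge2$. The states $\sigma_1,\dots,\sigma_k$ are drawn independently from a unitarily invariant distribution on the density matrices of $\C^d$. A \emph{clustering} $\x$ is a partition of the $N$ systems into at most $k$ nonempty unlabeled clusters. It is drawn independently of the states, with a probability $\eta_\x$ that depends only on the cluster sizes. Each cluster is given a different index $a$, and all its systems are prepared in $\sigma_a$. Averaging over the states gives the hypotheses
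\begin{equation}
\rho_\x=\bigotimes_{B\in\x}\tau_{|B|},\qquad \tau_y=\E\,\sigma^{\otimes y},
\end{equation}
where each factor acts on its own cluster. The optimal success probability is $\Ps=\max\sum_\x\eta_\x\tr(\rho_\x E_\x)$, the maximum being over all positive operator valued measures (POVMs) $\{E_\x\}$.

Our asymptotic results concern the \emph{standard model}. In it, each system chooses its class uniformly and independently, so that a clustering with $\ell$ clusters has probability
\begin{equation}\label{eta}
\eta_\x=\frac{k!}{(k-\ell)!\,k^N}.
\end{equation}
Each $\sigma_a$ is the marginal of a Haar-random pure state on $\C^d\otimes\C^r$. This is the induced measure~\cite{Zyczkowski}. It gives pure states for $r=1$ and the Hilbert--Schmidt measure for $r=d$. Reference~\cite{Sentis} treats $k=2$, $r=1$. We write $n=N/k$ throughout.

\emph{Pure states.} In the standard model with $r=1$, for all $2\le k\le d$ and $N\ge k^6$,
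\begin{equation}\label{pure}
\Ps=\left[1+O\!\left(\frac{k^3}{\sqrt N}\right)\right]k!\prod_{t=1}^{k-1}\left[\frac{t\,(d-t)}{n\,(n+d)}\right]^{k-t},
\end{equation}
where the implied constant is absolute (Appendix~\ref{app:pure}). For $k=2$ this is Eq.~\eqref{old}. For fixed $k$, the order of $\Ps$ goes from $N^{-k(k-1)}$ at fixed $d$ to $N^{-k(k-1)/2}$ when $d\ge N$.

\emph{Mixed states.} Fix $r\ge1$ and $2\le k\le d$, and put $m=\min(d,kr)$. Write $m=r_1+\dots+r_k$ with integers $r_a$ that differ by at most one. Exactly $u=\max(0,2k-m)$ of them equal $1$. In the standard model, as $N\to\infty$,
\begin{equation}\label{mixed}
\Ps\sim C\,n^{-\gamma},\qquad \gamma=\gamma_0+\binom u2,\qquad
\gamma_0=\sum_a(r-r_a)(d-r_a)+\sum_{a<b}r_ar_b .
\end{equation}
The constant $C>0$ is given explicitly in Eq.~\eqref{const}. In particular, $\gamma=r^2k(k-1)/2$ whenever $r\ge2$ and $d\ge kr$. If there are more classes than dimensions, the decay becomes exponential. For fixed $r\ge1$ and $2\le d<k$,
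\begin{equation}\label{small}
\Ps\sim\left(\frac dk\right)^{N}\left(\frac dN\right)^{rd(d-1)}\left[\frac{(dr-1)!}{(r-1)!}\right]^d\max_{d\le\ell\le k}\frac{k!}{(k-\ell)!\,d^{\,\ell-d}} .
\end{equation}
Equations~\eqref{mixed} and~\eqref{small}, proved in Appendix~\ref{app:mixed}, cover every fixed $k$, $r$ and $d$.

All three formulas come from an exact solution of the general model, which we now describe. By Schur--Weyl duality, $(\C^d)^{\otimes N}=\bigoplus_\lambda H_{(\lambda)}\otimes H_{\{\lambda\}}$, where $\lambda$ runs over Young diagrams with $N$ boxes and at most $d$ rows. The two factors are irreps of ${\rm U}(d)$ and $S_N$, of dimensions $s_\lambda$ and $\nu_\lambda$. Let $\Pi_\lambda$ project onto the summand $\lambda$. The operator $\tau_y$ commutes with ${\rm U}(d)$ and $S_y$, so
\begin{equation}\label{tau}
\tau_y=\sum_{|\alpha|=y}t_\alpha\Pi_\alpha,\qquad t_\alpha=\frac{\E\,\chi_\alpha(\sigma)}{s_\alpha},
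\end{equation}
where $\chi_\alpha(\sigma)$ is the Schur polynomial evaluated at the eigenvalues of $\sigma$.

A \emph{configuration} $\ba=(\alpha^1,\dots,\alpha^k)$ is a list of possibly empty diagrams, each with at most $d$ rows, with $N$ boxes in total. Sorting all their rows by length gives a single diagram $w(\ba)$. The \emph{weight} of $\ba$ is
\begin{equation}
W(\ba)=\eta(\ba)\prod_a t_{\alpha^a},
\end{equation}
where $t_\emptyset=1$ and $\eta(\ba)$ is the prior probability of any one clustering with sizes $|\alpha^a|$. We write $w\dom\lambda$ for the dominance order: $w_1+\dots+w_j\le\lambda_1+\dots+\lambda_j$ for all $j$.

\emph{Exact optimum.} For all $N$, $k$, $d$, every unitarily invariant distribution of states and every prior $\eta$ as above,
\begin{equation}\label{exact}
\Ps=\sum_\lambda s_\lambda\nu_\lambda M_\lambda,\qquad M_\lambda=\max_{\ba:\ w(\ba)\dom\lambda}W(\ba).
\end{equation}
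This includes unequal class frequencies, known cluster sizes and, on taking $k=N$, an unknown number of classes. The following protocol attains it.
\begin{enumerate}
\item Apply the Schur transform and measure $\lambda$. Choose a maximizer $\ba$ in Eq.~\eqref{exact}, and let $w=w(\ba)$.
\item Discard the register $H_{(\lambda)}$. In its place prepare a unit vector in the weight space $w$ of the irrep $\lambda$ of ${\rm U}(N)$.
\item Apply the inverse Schur transform for local dimension $N$, and measure every system in the computational basis. The outcome is a word in which the letter $j$ occurs $w_j$ times. Put two systems in the same cluster if their letters label rows that came from the same $\alpha^a$.
\end{enumerate}

For the standard model with $r=1$ the maximization is explicit. If $\lambda$ has more than $k$ rows, then $M_\lambda=0$. Otherwise let $\ell$ range from the number of rows of $\lambda$ to $\min(k,N)$, and define a diagram $w^{(\ell)}$ with $\ell$ rows by its partial sums. Then
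\begin{equation}\label{Mpure}
M_\lambda=\max_\ell\frac{k!}{(k-\ell)!\,k^N}\prod_{j=1}^\ell\binom{w^{(\ell)}_j+d-1}{d-1}^{-1},\qquad
\sum_{i\le j}w^{(\ell)}_i=\min\Big(\sum_{i\le j}\lambda_i,\;N-\ell+j\Big).
\end{equation}
For $k=2$ the guess $w=\lambda$ is optimal, as found in Ref.~\cite{Sentis}. This can fail for larger $k$. When $N=k=d=3$, the fully symmetric outcome calls for clusters of sizes $2$ and $1$, and $\Ps=80/243$.

\emph{Complexity.} The protocol can be run, with error $\varepsilon$ in the distribution of its output, using ${\rm poly}(N,\log d,\log\varepsilon^{-1})$ gates and one classical computation of a maximizer $\ba$. In the standard model that computation takes polynomial time for $r=1$ and arbitrary $k$, and also for any fixed $k$ and $r$. The case $k=2$, $r=1$ shows that the optimal binary clustering of Ref.~\cite{Sentis} can be found efficiently.

\section{Clustering known states and classical states}\label{sec:compare}

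Two benchmarks help to interpret Eq.~\eqref{mixed}. In this section we use the standard model with fixed $r\ge1$ and $2\le k\le d$. The symbol $\asymp$ means equality up to factors bounded above and below independently of $N$.

Suppose first that the device is given descriptions of $\sigma_1,\dots,\sigma_k$. Its optimal success probability, averaged over the states, satisfies
\begin{equation}\label{known}
\Ps^{\rm kn}\asymp N^{-\gamma_0},\qquad\text{and hence}\qquad \Ps^{\rm kn}/\Ps\asymp N^{u(u-1)/2}.
\end{equation}
For pure states $u=k$, and $k=2$ gives the factor $N$ found in Ref.~\cite{Sentis}. The ratio is bounded exactly when $r\ge2$ and $d\ge2k-1$.

Suppose instead that every system is measured in one fixed basis. The data are then samples from $k$ categorical distributions with a Dirichlet$(r,\dots,r)$ prior. Whether or not these distributions are known, the optimal success probability satisfies
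\begin{equation}\label{classical}
\Ps^{\rm cl}\asymp N^{-rd(k-1)}.
\end{equation}
If $m=d$, then $rd(k-1)-\gamma=\sum_{a<b}r_ar_b-\binom u2$, which is positive unless $d=k$. If $m=kr<d$, then $\gamma\le r^2k(k-1)<rd(k-1)$. Collective measurements therefore gain a power of $N$ whenever $d>k$. For $d=k$ they gain nothing, even in the leading constant. These statements are proved in Section~\ref{sec:known}.

\section{Methods}\label{sec:methods}

We use the facts (F1)--(F4) stated in Appendix~\ref{app:facts}. The letters $K$ and $c$ denote positive constants that depend only on $k,r,d$ and may change from line to line.

\subsection{Unknown input states: optimality}

The upper bound is a dual certificate in the sense of Holevo and of Yuen, Kennedy and Lax~\cite{HYKL}. As in Ref.~\cite{Sentis} and other covariant discrimination problems~\cite{Chiribella}, the certificate is constant on each irrep. The new step is to locate the relevant eigenvalue using dominance alone, without computing any Littlewood--Richardson coefficient.

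\subsubsection{Upper bound}

Fix $\x$ and number its clusters. By Eq.~\eqref{tau},
\begin{equation}\label{spectral}
\eta_\x\rho_\x=\sum_\ba W(\ba)\,\Pi_\ba,\qquad \Pi_\ba=\bigotimes_a\Pi_{\alpha^a},
\end{equation}
where $\ba$ runs over configurations with the sizes of $\x$. The projectors $\Pi_\ba$ sum to the identity. They commute with each $\Pi_\lambda$, because they are linear combinations of permutations.

If $\Pi_\ba\Pi_\lambda\ne0$, then $H_{(\lambda)}$ occurs in $\bigotimes_aH_{(\alpha^a)}$. By (F1), this product is a subrepresentation of $\bigotimes_{a,i}\Sym^{\alpha^a_i}(\C^d)$. Applying (F1) again gives $w(\ba)\dom\lambda$, so $W(\ba)\le M_\lambda$. Thus
\begin{equation}
\eta_\x\rho_\x\le\Gamma:=\sum_\lambda M_\lambda\Pi_\lambda\qquad\text{for every }\x .
\end{equation}
Every POVM therefore succeeds with probability at most $\tr\Gamma=\sum_\lambda s_\lambda\nu_\lambda M_\lambda$.

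\subsubsection{Attainability}

Fix $\lambda$, a maximizer $\ba$ and $w=w(\ba)$. Since $w\dom\lambda$, the irrep $\lambda$ of ${\rm U}(N)$ has a nonzero weight space $w$; a vector in it is constructed in Section~\ref{sec:circuit}. Adjoining this vector and inverting the Schur transform defines an isometry $J:H_{\{\lambda\}}\to(\C^N)^{\otimes N}$. It intertwines the actions of $S_N$, and its range lies in the span of the words $y$ with letter counts $w$. The outcome $(\lambda,y)$ of the protocol has POVM element
\begin{equation}\label{F}
F_{\lambda,y}=\id_{(\lambda)}\otimes J^\dagger|y\rangle\langle y|J,\qquad \sum_yF_{\lambda,y}=\Pi_\lambda .
\end{equation}

Every permutation that fixes $y$ also fixes $J^\dagger|y\rangle$. Hence the range of $F_{\lambda,y}$ lies in $\bigotimes_j\Sym^{w_j}(\C^d)$, where the $j$th factor refers to the positions of the letter $j$. Group these factors by the clusters of the guess $\x(y)$. By (F1), the factors of cluster $a$ together contain only irreps $\beta^a$ with $\alpha^a\dom\beta^a$. For these, Sra's inequality (F2) and Eq.~\eqref{tau} give $t_{\beta^a}\ge t_{\alpha^a}$.

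By Eq.~\eqref{spectral}, the range of $F_{\lambda,y}$ thus lies in the sum of the eigenspaces of $\eta_{\x(y)}\rho_{\x(y)}$ with eigenvalue at least $W(\ba)=M_\lambda$. Consequently
\begin{equation}
\sum_{\lambda,y}\eta_{\x(y)}\tr\big(\rho_{\x(y)}F_{\lambda,y}\big)\ge\sum_{\lambda,y}M_\lambda\tr F_{\lambda,y}=\tr\Gamma ,
\end{equation}
which proves Eq.~\eqref{exact}.

\subsubsection{The standard model}

The average of $y$ copies of a Haar-random state on $\C^d\otimes\C^r$ is maximally mixed on the symmetric subspace. By (F3), the probability of the diagram $\alpha$ on the $\C^d$ factors is $t_\alpha s_\alpha\nu_\alpha=s_\alpha s^{(r)}_\alpha/\binom{y+dr-1}{y}$. Hence $t_\alpha=0$ if $\alpha$ has more than $r$ rows, and otherwise
\begin{equation}\label{t}
t_\alpha=\frac{\prod_{(i,j)\in\alpha}(r+j-i)}{dr(dr+1)\cdots(dr+y-1)}
=\frac{\alpha!}{y!}\binom{y+dr-1}{dr-1}^{-1}\prod_{i=1}^r\binom{\alpha_i+r-i}{r-i},
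\end{equation}
where $y=|\alpha|$ and $\alpha!=\prod_i\alpha_i!$. For one-row diagrams write $\theta(y)=t_{(y)}$. Then
\begin{equation}\label{theta}
\frac{\theta(y+1)}{\theta(y)}=\frac{y+r}{y+dr},\qquad\theta(1)=\frac1d,\qquad\theta(y)\sim\frac{(dr-1)!}{(r-1)!}\,y^{-r(d-1)}.
\end{equation}
The ratio is strictly increasing, so $\log\theta$ is convex. Therefore $\prod_j\theta(w_j)$ is nondecreasing in the dominance order.

For $r=1$, a configuration of nonzero weight with $\ell$ clusters is, up to order, a diagram $w$ with exactly $\ell$ rows. If $w\dom\lambda$, then $\lambda$ has at most $\ell$ rows, and for $j\le\ell$ the $j$th partial sum of $w$ is at most the minimum in Eq.~\eqref{Mpure}. That minimum is concave in $j$, vanishes at $j=0$, is at most $N-1$ at $j=\ell-1$, and equals $N$ at $j=\ell$. It therefore defines a diagram with $\ell$ rows, and $w\dom w^{(\ell)}\dom\lambda$. This proves Eq.~\eqref{Mpure}.

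\subsection{Unknown input states: implementation}\label{sec:circuit}

Bacon, Chuang and Harrow~\cite{BCH} implement the Schur transform on $N$ systems of dimension $q$, to accuracy $\varepsilon$, with ${\rm poly}(N,q,\log\varepsilon^{-1})$ gates. Their ${\rm U}(q)$ register is in the Gelfand--Tsetlin basis. Its vectors are labeled by semistandard tableaux, and each lies in the weight space given by the letter counts of its tableau. Acting between a Schur transform and an inverse one is a known way to realize symmetric channels~\cite{Mancinska}. Three points remain to be checked.

First, we reduce the local dimension to $N$ by compressing the alphabet, an idea from Ref.~\cite{Harrow}. Reversibly compute the sorted list of the $N$ computational basis symbols, and measure only this list. Then replace each symbol by its rank among the distinct symbols in the list. This takes ${\rm poly}(N,\log d)$ gates. The measurement projectors commute with every permutation operator $U_g$, and the relabeling is the same isometry on each system. So the resulting channel preserves every expectation $\tr(\rho U_g)$. Each $F_{\lambda,y}$ is a linear combination of the $U_g$, and the same combination represents Eq.~\eqref{F} in local dimension $N$. The outcome probabilities are therefore unchanged, and both Schur transforms can be run with $q=N$.

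Second, we need a semistandard tableau of shape $\lambda$ with letter counts $w=(w_1,\dots,w_L)\dom\lambda$. The usual greedy construction suffices. Let $i$ be the last index with $\lambda_i\ge w_L$. Form $\lambda'$ by replacing the two rows $\lambda_i,\lambda_{i+1}$ with one row of length $\lambda_i+\lambda_{i+1}-w_L$. Then $\lambda/\lambda'$ is a horizontal strip of $w_L$ boxes, which we fill with the letter $L$. The partial sums of $\lambda'$ agree with those of $\lambda$ before index $i$. For $i\le j<L$ the $j$th one is at least $w_1+\dots+w_{j+1}-w_L\ge w_1+\dots+w_j$. Thus $(w_1,\dots,w_{L-1})\dom\lambda'$, and we can recurse.

Third, we need a maximizer in the standard model. For $r=1$, Eq.~\eqref{Mpure} compares at most $N$ explicit rational numbers. For general $r$, it suffices to evaluate Eq.~\eqref{t} on at most $(N+1)^{kr}$ configurations.

\subsection{Known input states and classical samples}\label{sec:known}

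Let $S=\max_{\{Q_a\}}k^{-1}\sum_a\tr(Q_a\sigma_a)$ be the optimal probability of guessing the class of one system when the states are known. The optimal probability of guessing all $N$ classes is $S^N$. Indeed, the product measurement attains it, and if $Y\ge\sigma_a/k$ is a dual certificate with $\tr Y=S$, then $Y^{\otimes N}$ is one for $N$ systems. A correct clustering gives the correct classes with probability at least $1/k!$ under random naming. Hence
\begin{equation}\label{sandwich}
\E S^N\le\Ps^{\rm kn}\le k!\,\E S^N .
\end{equation}
Since $\E S^N=\int_0^1N(1-v)^{N-1}\Pr(1-S\le v)\,dv$, Eq.~\eqref{known} follows once we show that
\begin{equation}\label{volume}
c\,\delta^{2\gamma_0}\le\Pr(1-S\le\delta^2)\le K\delta^{2\gamma_0}\qquad\text{for small }\delta .
\end{equation}

Write $\sigma_a=X_aX_a^\dagger$, with $X_a$ uniform on the Frobenius unit sphere of $d\times r$ matrices. For any list ${\bf r}=(r_1,\dots,r_k)$ with sum $m$, the expression for $\gamma_0$ in Eq.~\eqref{mixed} equals
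\begin{equation}\label{gamma0}
\gamma_0({\bf r})=kdr-m(d+r)+\tfrac12\Big(m^2+\sum_ar_a^2\Big).
\end{equation}
It is minimized exactly by the \emph{balanced} lists, whose entries differ by at most one. The tuples of mutually orthogonal projectors of ranks $r_a$ form a compact manifold $\mathcal F_{\bf r}$ of real dimension $f_{\bf r}=d^2-(d-m)^2-\sum_ar_a^2$. Note that $2r(kd-m)-f_{\bf r}=2\gamma_0({\bf r})$.

For the lower bound in Eq.~\eqref{volume}, take ${\bf r}$ balanced. Consider the tuples $(X_a)$ of unit norm with mutually orthogonal ranges of dimensions exactly $r_a$. They form a submanifold fibered over $\mathcal F_{\bf r}$, of dimension $f_{\bf r}+\sum_a(2rr_a-1)$. Its codimension in the product of spheres is $2\gamma_0$, so its $\delta$-neighborhood has probability at least $c\delta^{2\gamma_0}$. In that neighborhood, measuring the projectors onto the nearby ranges gives $1-S\le\delta^2$.

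For the upper bound, suppose that $1-S\le\delta^2$. An optimal POVM then satisfies
\begin{equation}\label{near}
\|(\id-Q_a)^{1/2}X_a\|\le K\delta\qquad\text{for all }a .
\end{equation}
We orthogonalize the ranges in $k$ stages. At stage $a$, the ranges of $X_a,\dots,X_k$ lie in the orthogonal complement $H_a$ of the projectors already chosen. Compress $Q_a$ to $H_a$, and let $P_a$ be its spectral projector for eigenvalues at least $1/2$. As quadratic forms on $H_a$, we have $\id-P_a\le2(\id-Q_a)$ and $P_a\le2Q_a\le2(\id-Q_b)$ for $b\ne a$. Replace $X_a$ by $P_aX_a$, and $X_b$ by $(\id-P_a)X_b$ for $b>a$. Each matrix moves by $O(\delta)$, so Eq.~\eqref{near} persists with a larger $K$.

The final matrices have mutually orthogonal ranges, of dimensions between $1$ and $r$ when $\delta$ is small. Enlarge these ranges, keeping them orthogonal and of dimension at most $r$, until the dimensions sum to $m$. The original matrices then satisfy $\|(\id-R_a)X_a\|\le K\delta$ for some ${\bf r}$ and some $(R_a)\in\mathcal F_{\bf r}$. After increasing $K$, we may take $(R_a)$ from a $\delta$-net of size at most $K\delta^{-f_{\bf r}}$. For a fixed projector $R_a$ of rank $r_a$, the variable $\|(\id-R_a)X_a\|^2$ is Beta$\big(r(d-r_a),rr_a\big)$ distributed. Thus
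\begin{equation}\label{beta}
c\,\delta^{2r(d-r_a)}\le\Pr\big(\|(\id-R_a)X_a\|\le\delta\big)\le K\delta^{2r(d-r_a)} .
\end{equation}
Independence and a union bound give $\Pr(1-S\le\delta^2)\le K\sum_{\bf r}\delta^{2\gamma_0({\bf r})}$. This proves Eq.~\eqref{volume}.

For classical samples with known distributions, Eq.~\eqref{sandwich} holds with $S$ maximized over the finitely many ways of dividing the basis among the classes. If some class receives no basis vector, the guessing probability is at most $1-1/k$. For every other division, apply Eq.~\eqref{beta} to coordinate projectors whose ranks sum to $d$. It shows that the error is at most $\delta^2$ with probability of order $\delta^{2rd(k-1)}$. A union bound gives the upper bound in Eq.~\eqref{classical}. Any one such division gives the lower bound, and using it requires no knowledge of the distributions.

Finally let $d=k$, and cluster by measured symbol. A diagonal entry of $\sigma_a$ has $y$th moment $\theta(y)$. Given nonzero class sizes $n_a$, this rule therefore succeeds with probability $k!\prod_a\theta(n_a)$. The sizes concentrate exponentially around $n$, so the overall probability is asymptotic to $k!\,\theta(n)^k$. This equals the optimum computed below Eq.~\eqref{const}.

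\section{Discussion}\label{sec:discussion}

We have solved the single-shot clustering problem for any number of classes and any unitarily invariant distribution of states. Three features of the solution stand out.

\emph{One circuit serves all priors.} The number of classes, their frequencies and the purity of the states enter only through the classical choice of $\ba$. The quantum operations are otherwise the same.

\emph{The number of classes sets the dimensional threshold.} In the standard model, success is exponentially unlikely for $d<k$. A fixed basis is asymptotically optimal for $d=k$, and it is polynomially suboptimal for $d>k$. The special role of qubits in Ref.~\cite{Sentis} is the case $d=k=2$.

\emph{The cost of universality comes from nearly pure classes.} In the dominant terms of Eq.~\eqref{exact}, class $a$ occupies $r_a$ rows of $\lambda$. Two classes with one row each have row lengths that differ by only $O(\sqrt N)$, and each such pair costs a factor $N$. Classes with several rows typically have well separated row lengths, and cost only a constant.

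The asymptotic formulas for mixed states are proved for fixed $k$, $r$ and $d$, although Eq.~\eqref{exact} has no such restriction. Our circuit outputs the clustering and does not try to preserve the input states. We have also considered only exact recovery, for which the average is dominated by unusually distinguishable states. Other cost functions, such as the Hamming distance examined numerically in Ref.~\cite{Sentis}, are not covered.

\appendix

\section{Partitions and irreducible representations}\label{app:facts}

Facts (F1) and (F3) are standard~\cite{Fulton}. We write $s^{(q)}_\lambda$ for the dimension of the irrep $\lambda$ of ${\rm U}(q)$, so that $s_\lambda=s_\lambda^{(d)}$.

(F1) \emph{Young's rule.} The representation $\bigotimes_j\Sym^{w_j}(\C^d)$ contains $H_{(\lambda)}$ only if $w\dom\lambda$. It contains $H_{(w)}$ if $w$ has at most $d$ rows.

(F2) \emph{Monotonicity of normalized Schur polynomials.} Let $\alpha\dom\beta$ have the same size and at most $d$ rows. Then $\chi_\alpha(\sigma)/s_\alpha\le\chi_\beta(\sigma)/s_\beta$ for every $d\times d$ matrix $\sigma\ge0$. This was conjectured by Cuttler, Greene and Skandera~\cite{CGS} and proved by Sra~\cite{Sra}.

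(F3) \emph{Dimensions.} The space $\Sym^y(\C^d\otimes\C^r)$ is the direct sum, over diagrams $\alpha$ of size $y$ with at most $\min(d,r)$ rows, of the products of the irreps $\alpha$ of ${\rm U}(d)$ and ${\rm U}(r)$. If $\lambda$ has $N$ boxes and at most $m\le q$ rows, then
\begin{equation}\label{dims}
\nu_\lambda=\frac{N!}{\lambda!}V(\lambda),\qquad
s^{(q)}_\lambda=V(\lambda)\prod_{j=1}^m\binom{\lambda_j+q-j}{q-j},\qquad
V(\lambda)=\prod_{1\le i<j\le m}\frac{\lambda_i-\lambda_j+j-i}{\lambda_i+j-i}.
\end{equation}
Every factor of $V(\lambda)$ lies between $1/(N+m)$ and $1$.

(F4) \emph{Concentration.} Let $\lambda$ have the distribution $q^{-N}s^{(q)}_\lambda\nu_\lambda$, with expectation denoted by $\E_q$. Put
\begin{equation}
Z=\frac12\sum_{j=1}^q\Big|\lambda_j-\frac Nq\Big|=\max_{j\le q}\Big(\lambda_1+\dots+\lambda_j-\frac{jN}q\Big),
\end{equation}
so that $|\lambda_j-N/q|\le Z$ for all $j\le q$. For $s,v\ge0$,
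\begin{equation}\label{conc}
\E_q\,e^{sZ}\le e^{sq\sqrt N/2+s^2N/8},\qquad \Pr\big(Z\ge q\sqrt N/2+v\big)\le e^{-2v^2/N}.
\end{equation}
To see this, recall the bound $\E_q\sum_j(\lambda_j-N/q)^2\le qN$ of O'Donnell and Wright~\cite{OW}. It gives $\E_qZ\le q\sqrt N/2$. Moreover, $\lambda$ is distributed as the Robinson--Schensted--Knuth shape of a uniformly random word of length $N$ on $q$ letters. By Greene's theorem~\cite{Greene}, $\lambda_1+\dots+\lambda_j$ is the largest total length of $j$ disjoint nondecreasing subsequences. Changing one letter thus changes $Z$ by at most one, and the bounded differences inequality~\cite{McDiarmid} gives Eq.~\eqref{conc}.

\section{Asymptotics of $\Ps$ for pure states}\label{app:pure}

Let $r=1$, $2\le k\le d$ and $N\ge k^6$. Only diagrams with at most $k$ rows contribute to Eq.~\eqref{exact}, so
\begin{equation}
\Ps=\E_kH(\lambda),\qquad H(\lambda)=k^NM_\lambda\,s_\lambda/s^{(k)}_\lambda .
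\end{equation}
By Eq.~\eqref{Mpure} and the convexity of $\log\theta$, we have $k^NM_\lambda\le k!\prod_j\theta(\lambda_j)$, with equality if $\lambda$ has exactly $k$ rows. Equation~\eqref{dims} then gives $0\le H\le k!\,h$, with equality on the right for those diagrams, where
\begin{equation}
h(\lambda)=\prod_{j=1}^k\Bigg[\prod_{t=1}^{k-j}\frac{t}{\lambda_j+t}\ \prod_{t=1}^{j-1}\frac{d-t}{\lambda_j+d-t}\Bigg]\le1 .
\end{equation}
Regard $h$ as a function of real arguments, and put
\begin{equation}
h_0=h(n,\dots,n)=\prod_{t=1}^{k-1}\left[\frac{t\,(d-t)}{(n+t)(n+d-t)}\right]^{k-t}\ge(N+1)^{-k^2}.
\end{equation}

Suppose that $Z\le n/2$. Then every $\lambda_j\ge n/2$, so $H=k!\,h$. Each variable occurs in $k-1$ factors of $h$, so $|\partial_j\log h|\le2k/n$ on the segment from $(n,\dots,n)$ to $\lambda$. Hence $|\log(h/h_0)|\le sZ$ with $s=4k^2/N$, and $|h/h_0-1|\le e^{sZ}-1$.

Since $k\sqrt N/2\le n/4$, Eq.~\eqref{conc} bounds the probability of $Z>n/2$ by $e^{-N/(8k^2)}$. On that event $|H/(k!\,h_0)-1|\le1/h_0$. Using $k^2\le N^{1/3}$, we obtain
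\begin{equation}
\left|\frac{\Ps}{k!\,h_0}-1\right|\le\Big(e^{2k^3/\sqrt N+2k^4/N}-1\Big)+(N+1)^{N^{1/3}}e^{-N^{2/3}/8}=O\!\left(\frac{k^3}{\sqrt N}\right).
\end{equation}
Replacing $(n+t)(n+d-t)$ by $n(n+d)$ changes $\log h_0$ by $O(k^3/n)=O(k^4/N)$. None of these bounds depends on $d$, which proves Eq.~\eqref{pure}.

\section{Asymptotics of $\Ps$ for mixed states}\label{app:mixed}

\subsection{At least as many dimensions as classes}

We first give the constant in Eq.~\eqref{mixed}. For a balanced list ${\bf r}$, let $x^a_1>\dots>x^a_{r_a}>0$ sum to one for each $a$. Let $dx=\prod_a\prod_{i\ge2}dx^a_i$, understood as a unit point mass if $m=k$. Merge the $k$ vectors into one list $x_1\ge\dots\ge x_m$, whose first $u$ entries equal one. Let $p_j$ be the position of $x_j$ in its own vector. Then
\begin{equation}\label{const}
C=\binom{k}{m\bmod k}\,(dr-1)!^{\,k}\prod_{j=1}^uj!\int\Phi(x)\,dx,\qquad
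\Phi(x)=\prod_{\substack{i<j\le m\\ j>u}}\Big(1-\frac{x_j}{x_i}\Big)^2\prod_{j=1}^m\frac{x_j^{\,d-j+r-p_j}}{(d-j)!\,(r-p_j)!}.
\end{equation}
The integrand is bounded and almost everywhere positive, so $0<C<\infty$. For $d=k$ we get $\gamma=rk(k-1)$ and $C=k!\,[(kr-1)!/(r-1)!]^k$, that is, $\Ps\sim k!\,\theta(n)^k$. For $r=1$ we recover the fixed-$d$ limit of Eq.~\eqref{pure}.

The proof has four steps. We bound every term of Eq.~\eqref{exact}, discard exceptional diagrams, solve the maximization for the remaining ones, and sum.

\subsubsection{A uniform bound}

In a configuration of nonzero weight, each $\alpha^a$ has at most $r$ rows. Hence only diagrams $\lambda$ with at most $m$ rows contribute. Pad each $\alpha^a$ with zeros to $r$ entries. Sort all entries as $w_1\ge\dots\ge w_{kr}$, keeping the internal order of each $\alpha^a$, and let $p_j$ be the position of entry $j$ in its own diagram. Put $n_a=|\alpha^a|$ and $B({\bf n})=k^{-N}N!/\prod_an_a!$. By Eqs.~\eqref{eta}, \eqref{t} and~\eqref{dims}, the term $T(\lambda,\ba)=s_\lambda\nu_\lambda W(\ba)$ equals
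\begin{equation}\label{T}
T(\lambda,\ba)=\frac{k!}{(k-\ell)!}\,\frac{B({\bf n})\,V(\lambda)^2}{\prod_a\binom{n_a+dr-1}{dr-1}}\,\frac{w!}{\lambda!}\,
\prod_{j=1}^m\binom{\lambda_j+d-j}{d-j}\prod_{j=1}^{kr}\binom{w_j+r-p_j}{r-p_j}.
\end{equation}

An \emph{assignment} $A=(A_1,\dots,A_k)$ divides $\{1,\dots,m\}$ into possibly empty sets of sizes $r_a\le r$. Let $u(A)$ be the number of singletons among them, and define
\begin{equation}
\gamma(A)=\gamma_0({\bf r})+\binom{u(A)}2,\qquad z_a=\frac1{\sqrt n}\Big(\sum_{j\in A_a}\lambda_j-n\Big),\qquad D=m-k+\frac{k-1}2 .
\end{equation}
A configuration determines an assignment, which records the origin of $w_1,\dots,w_m$. We claim that, with this assignment and whenever $w\dom\lambda$,
\begin{equation}\label{envelope}
T(\lambda,\ba)\le G_A(\lambda)\,e^{-c\|\lambda-w\|^2/n},\qquad G_A(\lambda):=K\,n^{-\gamma(A)-D}e^{-c\|z\|^2}.
\end{equation}
We bound the factors of Eq.~\eqref{T} in turn.

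(i) Stirling's formula and Pinsker's inequality give
\begin{equation}
B({\bf n})\prod_a\binom{n_a+dr-1}{dr-1}^{-1}\le K\,n^{-(k-1)/2-k(dr-1)}\,e^{-c\sum_a(n_a-n)^2/n}
\end{equation}
when all $n_a\ge n/2$. Otherwise $B({\bf n})$ is exponentially small in $n$, and the same bound holds with a smaller $c$.

(ii) The binomials with $j\le m$ have product at most $Kn^{\sum_{j\le m}(d-j+r-p_j)}$. By Eq.~\eqref{gamma0}, the powers of $n$ in (i) and (ii) add up to $-\gamma_0({\bf r})-D$.

(iii) The function $\varphi(y)=\log y!$, extended by the gamma function, has $\varphi''(y)\ge1/(y+1)$. Since $w\dom\lambda$ and $\varphi'(w_j)$ is nonincreasing in $j$, summation by parts gives $\sum_j\varphi'(w_j)(\lambda_j-w_j)\ge0$. Taylor's theorem then yields
\begin{equation}
\log\frac{\lambda!}{w!}\ge\sum_j\frac{(\lambda_j-w_j)^2}{2[\max(\lambda_j,w_j)+1]} .
\end{equation}
For $j>m$ we have $\lambda_j=0$, and the summand is at least $w_j/4$. Half of the sum therefore absorbs the binomials with $j>m$. The other half gives a factor $e^{-c\|\lambda-w\|^2/n}$.

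(iv) If $\{i\}$ and $\{j\}$ are both sets of $A$, their factor in $V(\lambda)$ is at most $K(1+\|z\|)/\sqrt n$. This is immediate if $\|z\|\le\sqrt n/2$, and otherwise it holds because the factor is at most one. Hence $V(\lambda)^2\le K[(1+\|z\|)^2/n]^{\binom{u(A)}2}$.

Finally, $n\|z\|^2\le2\sum_a(n_a-n)^2+K\|\lambda-w\|^2$. Multiplying the four bounds and decreasing $c$ proves Eq.~\eqref{envelope}.

\subsubsection{Exceptional diagrams}

If $A$ has an empty set, then $\|z\|^2\ge n$ and $\sum_\lambda G_A(\lambda)$ is exponentially small. Otherwise, fixing $z$ leaves $m-k$ free row lengths, and $\sum_ze^{-c\|z\|^2}\le Kn^{(k-1)/2}$. Thus $\sum_\lambda G_A(\lambda)\le Kn^{-\gamma(A)}$. In this case $m\ge u(A)+2[k-u(A)]$, so $u(A)\ge u$. Therefore $\gamma(A)=\gamma$ if the sizes of $A$ are balanced, and $\gamma(A)\ge\gamma+1$ if they are not.

Fix $0<\epsilon<1/2$ and put $x_j=\lambda_j/n$. From now on $N$ is large in terms of $\epsilon$. Call $\lambda$ \emph{regular} for a balanced assignment $A$ if:
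\begin{enumerate}
\item[(a)] $\|z\|\le1/\epsilon$;
\item[(b)] $x_j\ge\epsilon$ for all $j\le m$, and $|x_i-x_j|\ge\epsilon$ for $i<j\le m$ unless $\{i\}$ and $\{j\}$ are both sets of $A$;
\item[(c)] $|\sum_{j\in I}x_j-1|\ge\epsilon$ for every $I\subseteq\{1,\dots,m\}$ other than $A_1,\dots,A_k$.
\end{enumerate}
Diagrams that violate (a) contribute at most $K\epsilon n^{-\gamma}$ to $\sum_\lambda G_A(\lambda)$. Now fix $z$ satisfying (a). Some conditions have a left side determined by $z$, namely $x_j\ge\epsilon$ for a singleton and (c) for a union of sets of $A$. These hold automatically. Each other condition excludes an interval of length at most $2\epsilon n$ for a nonconstant integer linear form in the free row lengths. It thus excludes at most $K\epsilon n^{m-k}$ diagrams.

By Eq.~\eqref{envelope}, $s_\lambda\nu_\lambda M_\lambda\le\sum_AG_A(\lambda)$. So the diagrams that are regular for no balanced assignment contribute at most $K\epsilon n^{-\gamma}$ to $\Ps$.

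\subsubsection{The maximizer for a regular diagram}

Let $\lambda$ be regular for $A$. Its singleton rows have $x_j=1+o(1)$, while by (b) the others have $x_j\le1-\epsilon+o(1)$. So the singleton rows are the first $u$. Let $\lambda^A$ be the configuration that gives the rows in $A_a$ to class $a$. We claim that $M_\lambda=W(\lambda^A)$.

Equation~\eqref{T} gives $T(\lambda,\lambda^A)\ge n^{-K}$. By Eq.~\eqref{envelope}, any maximizer $\ba$ therefore has $\|\lambda-w\|=O(\sqrt{n\log n})$, and its own assignment has $\|z\|=O(\sqrt{\log n})$. In particular $n_a=n+o(n)$ for all $a$. By (c), this assignment consists of the same sets as $A$.

Suppose that $w\ne\lambda$, and put $e_q=\sum_{i\le q}(\lambda_i-w_i)\ge0$. Let $j$ be the last index with $w_j\ne\lambda_j$. Then $e_{j-1}>0$ and $w_j>\lambda_j\ge w_{j+1}$. Let $i$ be the smallest index such that $e_q>0$ for all $i\le q<j$. Then $e_{i-1}=0$, so $\lambda_i>w_i$, and hence $i\le m$. If $i>1$, we also have $w_{i-1}\ge\lambda_{i-1}>w_i$.

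Moving one box from row $j$ to row $i$ thus leaves $w$ sorted and dominated by $\lambda$. It gives a valid configuration, again with $k$ nonempty clusters. Let rows $i$ and $j$ belong to classes $a$ and $b$. By Eq.~\eqref{t}, the move multiplies $W$ by
\begin{equation}\label{ratio}
\frac{w_i+r-p_i+1}{w_j+r-p_j}\cdot\frac{n_b+dr-1}{n_a+dr},
\end{equation}
where the second fraction is omitted if $a=b$.

If $j>u$, condition (b) gives $w_i-w_j\ge\epsilon n/2$. The first fraction is then at least $1+c\epsilon$, and the second is $1+o(1)$. If $j\le u$, then $w$ has no boxes beyond row $m$. So $n_a=w_i$, $n_b=w_j$ and $p_i=p_j=1$, and Eq.~\eqref{ratio} exceeds one because $(y+r)/(y+dr)$ is strictly increasing. Both cases contradict maximality. Hence $w=\lambda$, which proves the claim.

\subsubsection{Summation}

Let $\Delta(z)$ be the product of $z_a-z_b$ over pairs $a<b$ of singleton classes. Uniformly over regular diagrams, Eq.~\eqref{T} gives
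\begin{equation}
T(\lambda,\lambda^A)=k!\,B({\bf n})\,n^{-\gamma-(m-k)}\Big[(dr-1)!^{\,k}\,\Delta(z)^2\,\Phi(x)+o(1)\Big].
\end{equation}
By (c), a regular diagram is regular for exactly $k!$ assignments, which differ only in the order of their sets. Summing over pairs $(\lambda,A)$ therefore removes the factor $k!$. The map $(\lambda,A)\mapsto\lambda^A$ is one-to-one, except when two singleton rows are equal, in which case $\Delta(z)=0$. We may thus sum over the $\binom{k}{m\bmod k}$ balanced lists ${\bf r}$, over ${\bf n}$, and over the $m-k$ free row lengths.

The last sum, multiplied by $n^{-(m-k)}$, is a Riemann sum. Uniformly for $\|z\|\le1/\epsilon$, it converges to the integral of $\Phi$ over the region defined by (b) and (c). Under the multinomial distribution $B$, the vector $z$ converges in law to $(g_a-\bar g)_a$. Here the $g_a$ are independent standard normal variables and $\bar g$ is their mean. So the sum over ${\bf n}$ converges to the expectation of $\Delta^2$ restricted to $\|z\|\le1/\epsilon$.

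Now let $\epsilon\to0$. The exceptional contribution vanishes, and the Gaussian integral $\E\prod_{a<b\le u}(g_a-g_b)^2=\prod_{j=1}^uj!$~\cite{Mehta} gives $n^\gamma\Ps\to C$. This proves Eq.~\eqref{mixed}.

\subsection{More classes than dimensions}

Let $d<k$. We have $\Ps=(d/k)^N\,\E_d[k^NM_\lambda]$, and $k^NM_\lambda\le k!$ because every $t_\alpha\le1$. By (F4), outside an event of probability at most $e^{-N^{1/3}}$ we have $|\lambda_j-N/d|\le N^{2/3}$ for all $j\le d$, once $N$ is large. In view of Eq.~\eqref{theta}, it suffices to show that, uniformly over these diagrams,
\begin{equation}\label{smallM}
k^NM_\lambda\sim\theta(\lfloor N/d\rfloor)^d\max_{d\le\ell\le k}\frac{k!}{(k-\ell)!\,d^{\,\ell-d}} .
\end{equation}

For the lower bound, take one-row diagrams of lengths $\lambda_1,\dots,\lambda_{d-1}$ and $\lambda_d-\ell+d$, together with $\ell-d$ single boxes.

For the upper bound, put $L=\lfloor N/d+2N^{2/3}\rfloor$. Since $|\alpha|!/\alpha!=\prod_i\binom{\alpha_1+\dots+\alpha_i}{\alpha_i}\ge2^{|\alpha|-\alpha_1}$, Eq.~\eqref{t} gives $t_\alpha\le(N+r)^{r^2}2^{\alpha_1-|\alpha|}$. Dominance forces $\alpha^a_1\le\lambda_1$. A configuration with some $n_a>L$ therefore has $k^NW\le k!\,(N+r)^{r^2}2^{-N^{2/3}}$, and cannot be a maximizer.

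In a maximizer, then, there are $\ell\ge d$ clusters. Their sorted sizes are dominated by the list made of $d-1$ entries $L$, one entry $L'=N-(d-1)L-\ell+d$, and $\ell-d$ ones. By (F2) and the convexity of $\log\theta$,
\begin{equation}
\prod_at_{\alpha^a}\le\prod_a\theta(n_a)\le\theta(L)^{d-1}\,\theta(L')\,d^{-(\ell-d)} .
\end{equation}
Both $L$ and $L'$ are asymptotic to $N/d$. This proves Eq.~\eqref{smallM}, and hence Eq.~\eqref{small}.

\end{document}
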